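# A Short Proof of the Guarantees for Multi-Level Task Grouping, with a Corrected Dimension Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Level Task Grouping (MeTaG) method of Han and Zhang fits $m$ regression tasks with $d$ features by penalizing pairwise differences between tasks. Under Gaussian noise, a tuning rule and an eigenvalue assumption, its main theorem states three error bounds and a group recovery guarantee. We give a short, self-contained proof that derives all four conclusions from one inequality, with a necessary correction when $m$ is large relative to $d$. We impose the side conditions of the assumption at the true parameter and use unweighted pairwise differences. Group recovery then holds with the published constants for all $m\ge2$ and all $d$. The error bounds hold with the published constants for $m\le4d-2$, and otherwise with an extra factor of order $m/d$ or $\sqrt{m/d}$. An explicit example shows that these orders are optimal and that all three published bounds can fail for $m\ge48d$.

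## Introduction

Many multi-task learning methods estimate the task parameters together with a grouping of the tasks. MeTaG (Han and Zhang 2015) does so at several levels, writing the parameter matrix as a sum of components and fusing the columns of each. Theorem 1 of that paper bounds the prediction error, the error of each component, and the error of its pairwise differences. It also states that thresholding those differences recovers well-separated groups.

The usual proof of such a result splits the penalty along the true pattern, controls the noise in a dual norm, confines the error to a cone, and applies a restricted eigenvalue condition there (Lounici et al. 2009; Bellec, Lecué, and Tsybakov 2017).

In this paper, we show that none of these steps is needed. The eigenvalue in the MeTaG assumption is a minimum over all parameter matrices, and a generic matrix has no repeated columns. By continuity, the assumption therefore controls the entire error. The noise and the penalty then each contribute a term linear in the prediction error, and one division finishes the estimate. The true groups appear only in the last line of the proof.

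The result falls short of the published statement in one respect: for $m>4d-2$, the error bounds carry an extra factor. We prove that a factor of this order is unavoidable. The published assumption also has a strictest reading that no instance satisfies, which we explain below.

**Notations:** The $i$th column of a matrix $\mathbf Q$ is $\mathbf q_i$, and $\mathrm{vec}(\mathbf Q)$ stacks the columns. We write $\mathbf Q^D$ for the submatrix of columns indexed by $D$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|_{1,2}$ is the sum of the Euclidean norms of the rows.

## The MeTaG Model

There are $m\ge2$ tasks and $H\ge1$ levels. Task $i$ has a fixed design $\mathbf X_i\in\mathbb R^{n\times d}$ whose columns are centered and have unit Euclidean norm. Its responses are

$$\mathbf y_i=\mathbf X_i\mathbf w_i^*+\boldsymbol\epsilon_i,\qquad \mathbf W^*=\sum_{h=1}^H\mathbf W_h^*\in\mathbb R^{d\times m},\tag{1}$$

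where all noise entries are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Let $\mathbf y$ and $\boldsymbol\epsilon$ be the stacked responses and noises. Let $\mathbf X$ be block diagonal with blocks $\mathbf X_i^T$, and let $\mathbf F^*$ have columns $\mathbf X_i\mathbf w_i^*$. Define a linear map and a seminorm by

$$\mathcal A\mathbf Q=\frac{\mathbf X^T\mathrm{vec}(\mathbf Q)}{\sqrt{mn}},\qquad P(\mathbf Q)=\sum_{i<j}\|\mathbf q_i-\mathbf q_j\|_2=\|\mathbf C\mathbf Q^T\|_{1,2}.$$

Here $\mathbf C$ is the pairwise difference matrix with non-zero entries $\pm1$ (see Remark 3 for a weighted version). The MeTaG estimator is $\hat{\mathbf W}=\sum_h\hat{\mathbf W}_h$, where the components solve

$$\min_{\mathbf W_1,\dots,\mathbf W_H}\ \Big\|\frac{\mathbf y}{\sqrt{mn}}-\mathcal A\sum_{h}\mathbf W_h\Big\|_2^2+\sum_h\lambda_hP(\mathbf W_h).\tag{2}$$

## Theoretical Analysis

Fix a solution of problem (2), and put

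$$\boldsymbol\Delta_h=\mathbf W_h^*-\hat{\mathbf W}_h,\qquad \boldsymbol\Delta=\sum_h\boldsymbol\Delta_h,\qquad r=\|\mathcal A\boldsymbol\Delta\|_2.$$

Let $D(\mathbf Q)$ contain one index for each distinct non-zero column of $\mathbf Q$. Let $E(\mathbf Q)$ be the set of pairs $i<j$ with $\mathbf q_i\ne\mathbf q_j$. As a superscript, a set of pairs selects the corresponding rows.

**Assumption 1** (Han and Zhang 2015) *For every $h$,*

$$\beta_h=\min\frac{\|\mathcal A(\mathbf W-\hat{\mathbf W})\|_2}{\|(\mathbf W_h-\hat{\mathbf W}_h)^{D(\mathbf W_h)}\|_F}>0,\tag{3}$$

*where the minimum is over all decompositions $\mathbf W=\sum_{h'}\mathbf W_{h'}$ with a non-zero denominator. Moreover, $\theta_h\ge1$ and $\gamma_h\ge1$ satisfy*

$$\|\boldsymbol\Delta_h\|_F=\theta_h\|\boldsymbol\Delta_h^{D(\mathbf W_h^*)}\|_F,\qquad P(\boldsymbol\Delta_h)=\gamma_h\|(\mathbf C\boldsymbol\Delta_h^T)^{E(\mathbf W_h^*)}\|_{1,2}.\tag{4}$$

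We impose Eq. (4) at the true parameter only. The published wording can also be read as imposing it, with the same constants, for every $\mathbf W_h$ in place of $\mathbf W_h^*$. That reading is unsatisfiable and makes the published theorem vacuous. Indeed, a generic $\mathbf W_h$ forces $\theta_h=1$, whereas $m$ copies of one generic column force $\theta_h>1$.

Matrices with distinct non-zero columns are dense, and for them $D(\mathbf W_h)=\{1,\dots,m\}$. By continuity, Eq. (3) gives $\beta_h\|\mathbf W_h-\hat{\mathbf W}_h\|_F\le\|\mathcal A(\mathbf W-\hat{\mathbf W})\|_2$ for every decomposition. Apply this first to the true decomposition, and then to the fitted one with a single entry of $\hat{\mathbf W}_h$ increased by 1. Since the design columns have unit norm, we obtain

$$\beta_h\|\boldsymbol\Delta_h\|_F\le r,\qquad \beta_h\le\frac1{\sqrt{mn}}.\tag{5}$$

These two inequalities and $\theta_h,\gamma_h\ge1$ are all that we use.

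**Theorem 1** *Let $\delta>0$, and suppose that for every $h$*

$$\lambda_h\ge\frac{2\sigma}{m(m-1)n}\sqrt{m+\frac\delta d}.\tag{6}$$

*Let Assumption 1 hold or, more generally, let $\beta_h>0$ satisfy Eq. (5) and let $\theta_h,\gamma_h\ge1$ be arbitrary. These constants may depend on the data. Define*

$$\mathcal H=\sum_h\frac{\lambda_h(\theta_h+1)}{\beta_h},\qquad \tau_h=\frac{\gamma_h(m-1)^2d\,\mathcal H}{\beta_h},\qquad \kappa=\max\Big\{1,\frac{m^2}{4(m-1)d}\Big\}.$$

*Then, with probability at least $1-\exp\big(-\frac12(\delta-dm\log(1+\frac{\delta}{dm}))\big)$, the following hold for all $h$:*

$$\|\mathbf X^T\mathrm{vec}(\hat{\mathbf W})-\mathrm{vec}(\mathbf F^*)\|_2^2\le\kappa\,m(m-1)^2nd\,\mathcal H^2,\tag{7}$$

$$\|\hat{\mathbf W}_h-\mathbf W_h^*\|_F\le\sqrt\kappa\,\frac{\theta_h(m-1)\sqrt d\,\mathcal H}{\beta_h},\tag{8}$$

$$\|\mathbf C\hat{\mathbf W}_h^T-\mathbf C(\mathbf W_h^*)^T\|_{1,2}\le\kappa\,\tau_h.\tag{9}$$

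*On the same event, if $\|\mathbf w_{h,i}^*-\mathbf w_{h,j}^*\|_2>2\tau_h$ for all $(i,j)\in E(\mathbf W_h^*)$, then*

$$\{(i,j):i<j,\ \|\hat{\mathbf w}_{h,i}-\hat{\mathbf w}_{h,j}\|_2>\tau_h\}=E(\mathbf W_h^*).\tag{10}$$

**Proof.** Put $L=(m-1)\sqrt d$ and $K=m\sqrt{(m-1)/2}$. Both are at most $\sqrt{2\kappa}\,L$.

*The noise.* Let $\boldsymbol\xi=\boldsymbol\epsilon/\sqrt{mn}$, and let $\Pi$ be the orthogonal projection onto the range of $\mathcal A$. The variable $V=\|\Pi\boldsymbol\epsilon\|_2^2/\sigma^2$ is chi-squared with at most $dm$ degrees of freedom. Markov's inequality for $e^{sV}$, with $s=\delta/(2(dm+\delta))$, gives

$$\Pr(V>dm+\delta)\le(1-2s)^{-dm/2}e^{-s(dm+\delta)}=\Big(1+\frac\delta{dm}\Big)^{dm/2}e^{-\delta/2}.$$

This is the stated failure probability. Outside that event, Eqs. (6) and (5) yield

$$2\|\Pi\boldsymbol\xi\|_2\le2\sigma\sqrt{\frac{dm+\delta}{mn}}\le L\lambda_1\sqrt{mn}\le\frac{L\lambda_1}{\beta_1}.\tag{11}$$

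*The penalty.* Every $\mathbf Q$ satisfies $\sum_{i<j}\|\mathbf q_i-\mathbf q_j\|_2^2=m\|\mathbf Q\|_F^2-\|\sum_i\mathbf q_i\|_2^2$. By the Cauchy–Schwarz inequality over the $m(m-1)/2$ pairs and Eq. (5),

$$P(\boldsymbol\Delta_h)\le K\|\boldsymbol\Delta_h\|_F\le\frac{Kr}{\beta_h}.\tag{12}$$

*Optimality.* Replacing each $\hat{\mathbf W}_h$ by $\hat{\mathbf W}_h+t\boldsymbol\Delta_h$, with $t>0$, cannot lower the objective. By the triangle inequality for $P$,

$$\|\boldsymbol\xi+\mathcal A\boldsymbol\Delta\|_2^2\le\|\boldsymbol\xi+(1-t)\mathcal A\boldsymbol\Delta\|_2^2+t\sum_h\lambda_hP(\boldsymbol\Delta_h).$$

Expand, divide by $t$, and let $t\to0$. With Eqs. (11) and (12), this gives

$$2r^2\le-2\langle\Pi\boldsymbol\xi,\mathcal A\boldsymbol\Delta\rangle+\sum_h\lambda_hP(\boldsymbol\Delta_h)\le r(L+K)\sum_h\frac{\lambda_h}{\beta_h}.$$

The last sum is at most $\mathcal H/2$, so

$$r\le\frac{L+K}4\,\mathcal H\le\sqrt{\kappa/2}\;L\mathcal H.\tag{13}$$

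*The four conclusions.* The left side of Eq. (7) is $mnr^2$. The left sides of Eqs. (8) and (9) are at most $r/\beta_h$ and $\sqrt{2\kappa}\,Lr/\beta_h$, respectively. Substituting Eq. (13) proves all three bounds.

Finally, $m\le2(m-1)$ implies $\kappa\le m-1\le L^2$. Hence each fitted distance $\|\hat{\mathbf w}_{h,i}-\hat{\mathbf w}_{h,j}\|_2$ differs from the true distance by at most

$$\sqrt2\,\|\boldsymbol\Delta_h\|_F\le\frac{\sqrt\kappa\,L\mathcal H}{\beta_h}\le\frac{L^2\mathcal H}{\beta_h}\le\tau_h.$$

A true distance of zero is thus fitted as at most $\tau_h$, and one above $2\tau_h$ is fitted as more than $\tau_h$. This proves Eq. (10). ∎

**Remark 1** *The tuning rule, the probability, the separation condition and the threshold are those of Han and Zhang. Deleting $\kappa$ from Eqs. (7)–(9) gives their Eqs. (15)–(17). We have $\kappa=1$ exactly when $m\le4d-2$, which includes the dimensions of all four of their experiments. By the first inequality in Eq. (13), $\kappa$ can also be deleted from Eqs. (7) and (8) whenever $K\le3L$, that is, for $m\le18d-2$.*

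**Remark 2** *The weaker hypothesis (5) matters when $H\ge2$. Adding a generic matrix to one fitted level and subtracting it from another makes the ratio in Eq. (3) zero, so Assumption 1 can hold only for $H=1$. In contrast, Eq. (5) can be satisfied for any $H$ whenever $r>0$, by taking the $\beta_h$ small enough. Such constants depend on the realized error, so the theorem does not assert that the levels are identifiable.*

**Remark 3** *The proof adapts to two other conventions.*

*(a) One may freeze the index set in Eq. (3) at $D(\mathbf W_h^*)$. Then Eq. (5) holds with $\theta_hr$ in place of $r$. From this version the proof gives $2r\le\sum_h\lambda_h(L+K\theta_h)/\beta_h\le\sqrt{2\kappa}\,L\mathcal H$. Hence Eqs. (7) and (8) are unchanged, while Eqs. (9) and (10) follow with $\theta_h$ in place of $\gamma_h$ in $\tau_h$.*

*(b) Han and Zhang introduce $\mathbf C$ with entries $\pm\lambda_h$, although their analysis uses one symbol $\mathbf C$ for all levels. These weights multiply every pairwise error by $\lambda_h$. The weighted forms of Eqs. (9) and (10) therefore hold with the same $\tau_h$ if $\lambda_h\le1$, and with $\lambda_h\tau_h$ in general.*

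## Related Work

The model, Assumption 1 and the form of Theorem 1 are due to Han and Zhang (2015). Their proceedings paper prints no proof, and we have not seen one elsewhere. Our comparison of simplicity is therefore with the restricted eigenvalue analyses to which they refer (Lounici et al. 2009; Gong, Ye, and Zhang 2012). The latter uses a chi-squared tail bound of the same form.

The individual tools above are standard. Projecting the noise is classical in least squares. The first-order form of the optimality inequality appears in Koltchinskii, Lounici, and Tsybakov (2011) and in Proposition 3.2 of Bellec, Lecué, and Tsybakov (2017). The spectral fact behind Eq. (12) is in Lemma 1 of Tan and Witten (2015). Li and Li (2026) combine it with Cauchy–Schwarz to obtain structure-dependent rates for an entrywise fusion penalty under Gaussian designs. Recovery by thresholding is used by Lounici et al. (2009). Our contributions are the reduction to Eq. (5), the resulting short derivation, and the correction $\kappa$ with its matching example.

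## A Synthetic Example

We now show that $\kappa$ is needed. The proof of Theorem 1 does not depend on this section. The example has $\lambda_1=1$ and distinct non-zero true columns, and it applies equally under both conventions of Remark 3.

**Proposition 1** *Let $m\ge2$, $n>d\ge1$ and $\delta>0$, and put*

$$\rho=\frac{m(m+1)}{48(m-1)d}.$$

*There is an instance with $H=1$ and $\lambda_1=1$ that satisfies Assumption 1 and has the following property. With $\kappa$ deleted from Eqs. (7), (8) and (9), the ratios of their left sides to their right sides converge in probability to $\rho$, $\sqrt\rho$ and $4\rho$, respectively, as $\sigma\to0$.*

**Proof.** Give each $\mathbf X_i$ centered orthonormal columns. Put $c=mn/2$ and $\mathbf w_i^*=3ci\,\mathbf e$ for a unit vector $\mathbf e$. Since $\|\mathcal A\mathbf Q\|_2=\|\mathbf Q\|_F/\sqrt{2c}$, Assumption 1 holds with $\beta_1=1/\sqrt{2c}$ and $\theta_1=\gamma_1=1$. Thus $\mathcal H=2\sqrt{2c}$. With $L=(m-1)\sqrt d$ as before, the three right sides are $16c^2L^2$, $4cL$ and $4cL^2$.

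Up to a positive factor and an additive constant, the objective is

$$\tfrac12\|\mathbf W-\mathbf Z\|_F^2+cP(\mathbf W),\qquad \mathbf z_i=\mathbf w_i^*+\mathbf X_i^T\boldsymbol\epsilon_i.$$

Let $\mathbf G$ have columns $(2i-m-1)\mathbf e$, the shift familiar from the proximal map of the clustered lasso (Lin et al. 2019). The columns of $\mathbf W^*-c\mathbf G$ are $c(i+m+1)\mathbf e$. They are distinct, so $P$ is differentiable there, and the $i$th column of its gradient is $\sum_{j\ne i}\mathrm{sign}(i-j)\mathbf e=\mathbf g_i$. Hence $\mathbf W^*-c\mathbf G$ is the unique minimizer when $\mathbf Z=\mathbf W^*$.

For any finite convex penalty, the minimizer of such an objective is a 1-Lipschitz function of $\mathbf Z$ (Moreau 1965). Therefore $\boldsymbol\Delta\to c\mathbf G$ in probability as $\sigma\to0$. Direct summation gives

$$\|\mathbf G\|_F^2=P(\mathbf G)=\frac{m(m^2-1)}3=16\rho L^2.$$

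The three left sides thus converge to $16\rho c^2L^2$, $4\sqrt\rho\,cL$ and $16\rho cL^2$. ∎

In this example Eq. (6) holds for all small $\sigma$, and the promised success probability is a positive number independent of $\sigma$. Since $\rho>m/(48d)$, the published form of Eq. (9) fails for $m\ge12d$, and all three published bounds fail for $m\ge48d$. Moreover, $\rho>\kappa/12$ whenever $\kappa>1$. The factors $\kappa$, $\sqrt\kappa$ and $\kappa$ in Theorem 1 are therefore optimal up to absolute constants.

## Conclusion and Future Work

Under the Gaussian model and the original tuning rule, the MeTaG guarantees follow from the two inequalities in Eq. (5), a chi-squared tail bound and one perturbation of the minimizer. The recovery statement keeps its published constants in all dimensions. The error bounds keep them for $m\le4d-2$, and otherwise hold with a correction of optimal order. We have not determined the exact ratio $m/d$ at which each published bound first fails. It would also be useful to find a variant of the estimator whose separate levels are controlled by a condition on the design alone.
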